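# A CONVERSE OF THE ENVELOPE THEOREM FOR REGULAR EXTREMALS OF ANALYTIC CONTROL SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We show that, for two classes of extremals of real-analytic problems, envelopes detect every failure of strict local optimality, however degenerate the second variation may be. A normal bang-bang extremal with strict, simple switchings and first variation of maximal rank is a strict local minimizer if and only if no envelope enters or leaves one of its switching points. For abnormal extremals the same condition characterizes rigidity. In the Calculus of Variations, under the strengthened Legendre condition and in any dimension, every conjugate point lies on an analytic envelope, and an arc ending at its first conjugate point is a strict weak local minimizer if and only if no envelope arrives there. These two statements extend to problems with an open control set, under a controllability and a definiteness hypothesis.

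## §1. Introduction.

An envelope of a family of extremals produces two trajectories with the same endpoints and the same cost. Sussmann [17], [18] brought this classical device into Optimal Control. In [18] he used it to recover a bound on the number of switchings that Agrachev, Gamkrelidze and Schättler had obtained by other means. It is natural to ask how far the method reaches: *if an extremal is not locally optimal, must there be an envelope that shows it?* The difficulty is that envelopes are integral curves of a line field, and this field can be arbitrarily singular at a degenerate extremal.

We consider first systems

$$\dot x=\sum_{i=1}^m u_iZ_i(x),\qquad u_i\ge0,\qquad \sum_i u_i=1, \tag{1.1}$$

on an open set $\Omega\subseteq\mathbb R^n$, with $m,n\ge2$.

**Theorem 1.1.** *Let the $Z_i$ be real-analytic, and let $(\gamma,\lambda)$ be a regular bang-bang extremal of (1.1). The following are equivalent:*

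*(a) $\gamma$ is rigid;*

*(b) there is no envelope, incoming or outgoing, at any switching point of $\gamma$.*

*If the last coordinate is a running cost and the extremal is normal, they are also equivalent to:*

*(c) $\gamma$ is a strict local minimizer.*

(Precise definitions are in §2. *Regular* means that the minimum condition is strict, the switchings are simple, and variations of the switching times have maximal rank on every initial segment. *Rigid* means that no other nearby trajectory has the same endpoints. An *envelope* is an analytic curve of switching points of neighboring extremals from the same initial point, which is itself a reparametrized trajectory. For abnormal extremals one applies the theorem without a cost coordinate.)

Our second result concerns the minimization of $\int_0^TL(t,x,u)\,dt$ subject to $\dot x=f(t,x,u)$, with fixed endpoints and $u$ in an open set.

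**Theorem 1.2.** *Let $f$ and $L$ be real-analytic. Let $\gamma$ be a normal extremal with continuous control, which satisfies the strengthened Legendre condition and whose linearization is controllable on every subinterval.*

*(a) At every definite conjugate time there is an analytic envelope.*

*(b) If $T$ is the first conjugate time and is definite, then $\gamma$ is a strict weak local minimizer if and only if there is no incoming envelope at $T$.*

(A conjugate time $t^*$ is *definite* if every nonzero Jacobi field whose state component vanishes at $0$ and $t^*$ has a nonzero control variation at $t^*$. When $\dot x=u$, controllability and definiteness are automatic. An envelope reduced to a point counts as incoming. See §5.)

For bang-bang extremals, second-order necessary conditions and sufficient conditions are found in [1] and [4], and for piecewise regular extremals in the recent paper [2]. The geometry of nondegenerate switchings, where the flow of extremals either crosses the switching surface or folds and has an envelope, is developed in [16]. Second-order tests cannot decide the case of a semidefinite second variation. Theorem 1.1 puts no condition on the second variation. When the line field is nonsingular it gives an explicit test of all orders (Corollary 4.1). The envelopes used in [18] to prove nonoptimality are incoming. Example 4.2 shows that outgoing ones are indispensable, and that the theorem is false for $C^\infty$ systems.

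For analytic variational problems in the plane, Theorem 1.2 is classical, and is due to Kneser, Osgood and others; see [15], [7]. In three-space, Mason and Bliss treated ordinary envelopes, and Hahn reduced the minimum problem to the study of a function of two variables. Morse [13], who reviews this work and adds results on the conjugate locus, noted that Hahn's reduction leaves the envelope problem unresolved. Angulo Ardoy studied incoming envelopes for generic Riemannian three-manifolds [5], and raised the question of their existence at conjugate points of higher order [6, Ch. 6]. We know of no earlier existence theorem for arbitrary multiplicity and degeneracy.

Both theorems rest on an existence result for differential equations constrained to a subanalytic set, proved in §3. We do not treat singular arcs, simultaneous switchings, or conjugate times that are not definite.

## §2. Envelopes.

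As in [18], flows act on points on the right and $[X,Y]=XY-YX$. Let $\gamma:[0,T]\to\Omega$ start at $p$ and follow the fields $X_0,\dots,X_k$, taken from the list of the $Z_i$, for positive times $t_0,\dots,t_k$. Consecutive fields are different. Let $\bar u$ be the control, and put

$$T_j=t_0+\dots+t_{j-1},\qquad q_j=\gamma(T_j),\qquad F_j(s_0,\dots,s_j)=p\,\mathrm e^{s_0X_0}\cdots \mathrm e^{s_jX_j}.$$

The $s_i$ may have either sign. If $t^j=(t_0,\dots,t_{j-1},0)$, then $F_j(t^j)=q_j$.

An *extremal* is a trajectory together with a nonzero solution $\lambda$ of the adjoint equation, such that the functions $\varphi_i=\langle\lambda,Z_i\rangle$ satisfy $\varphi_i\ge0$ and $\sum u_i\varphi_i=0$. We call $(\gamma,\lambda)$ *regular* if:

(R1) $\varphi_i(t)=0$ only when $t\in[T_j,T_{j+1}]$ for some arc $j$ on which $Z_i$ is used;

(R2) $\langle\lambda(T_j),[X_{j-1},X_j](q_j)\rangle<0$ for $1\le j\le k$;

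(R3) $dF_j(t^j)$ has rank $\min(j+1,n-1)$ for $0\le j\le k$.

The rank in (R3) is the largest possible, since $\lambda(T_j)$ annihilates the image of $dF_j$. For time-optimal control of $\dot x=f+ug$ in $\mathbb R^3$ we have $n=4$ and $Z_\pm=(f\pm g,1)$. Then (R3) is the independence of the transported vectors $g$ at the first two switchings, which is also used in [18].

A trajectory is *near* $\gamma$ if its duration is near $T$ and its control is near $\bar u$ in $L^1$. For regular extremals this is equivalent to uniform closeness of the trajectories. Indeed, (R1) shows that only $\bar u$ generates $\gamma$, and weak* convergence to a vertex-valued control implies $L^1$ convergence.

The last coordinate is a *running cost* if the $Z_i$ do not depend on it. The extremal is then *normal* if the last component of $\lambda$ is positive. It is a *strict local minimizer* if every other nearby trajectory from $p$, with the same terminal values of the other coordinates, has larger cost.

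**Definition 2.1.** An *envelope at $q_j$* is a family of extremals $(\gamma^\alpha,\lambda^\alpha)$, $0\le\alpha\le\alpha_0$, with the following properties.

1. The trajectory $\gamma^\alpha$ starts at $p$ and follows $X_0,\dots,X_{j-1}$ for times $s_0(\alpha),\dots,s_{j-1}(\alpha)$. These times and $\lambda^\alpha(0)$ are analytic in $\alpha$, and $\alpha=0$ gives $(\gamma,\lambda)$ on $[0,T_j]$.
2. The endpoint $\delta(\alpha)$ of $\gamma^\alpha$ is a switching point, that is, $\langle\lambda^\alpha,X_j\rangle=0$ there.
3. We have $\delta'=aX_{j-1}(\delta)+bX_j(\delta)$, with analytic functions $a,b$ that are both $\le0$ (the *incoming* case) or both $\ge0$ (the *outgoing* case).
4. Either $b\not\equiv0$, or one of $s_0,\dots,s_{j-2}$ is nonconstant.

The last condition excludes families that merely slide along $\gamma$. In the normal case the equation in condition 3 need only be checked for the state coordinates. Its cost component then follows because $\lambda^\alpha$ annihilates both sides. This is the envelope identity of [18].

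Call a vector $h$ *$C$-positive* at $\gamma(t)$ if $|h|\le C\langle\lambda(t),h\rangle$. Such vectors form a closed convex cone. The flow along $\gamma$ carries nearby points with a $C$-positive difference to points with a $C'$-positive difference, for some $C'$. We shall work with the following property.

$(P_j)$ *For every $C$, the point $t^j$ is isolated in the set of $s$ for which $q_j-F_j(s)$ is $C$-positive.*

By applying $\mathrm e^{t_jX_j}$ we may equally well state $(P_j)$ at $(t_0,\dots,t_j)$ and $q_{j+1}$. In particular $(P_{j+1})$ implies $(P_j)$. If $F_j$ is an immersion then $(P_j)$ holds, because the image of $dF_j$ lies in $\ker\lambda$.

**Lemma 2.2.** *There is a $C$ such that every trajectory from $p$ near $\gamma$ ends at a point $F_k(s)+h$, with $s$ near $(t_0,\dots,t_k)$ and $h$ $C$-positive. Moreover, $h=0$ only if the control is the bang-bang control with durations $s$.*

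PROOF. Write $X=X_{j-1}$, $Y=X_j$. For $y$ near $q_j$ and small $r,r'\ge0$,

$$y\,\mathrm e^{r'Y}\mathrm e^{rX}-y\,\mathrm e^{rX}\mathrm e^{r'Y}=-rr'\big([X,Y](y)+O(r+r')\big). \tag{2.1}$$

Fix short windows $I_j=[T_j-\varepsilon,T_j+\varepsilon]$, and prolong the last arc of $\gamma$ slightly. Consider first a piecewise constant, vertex-valued control $u$ whose distance from $\bar u$ is much smaller than $\varepsilon$. Call a piece of $u$ *foreign* if it lies in $I_j$ and uses neither $X_{j-1}$ nor $X_j$, or if it lies outside the windows and differs from $\bar u$.

Shrink all foreign pieces to length zero. The derivative of the endpoint with respect to the length of a piece using $Z_i$ at time $t$ is close to the transport of $Z_i(\gamma(t))$. By (R1), its pairing with $\lambda(T)$ has a positive lower bound.

Next, in each window, interchange adjacent pieces until all $X_{j-1}$-pieces precede all $X_j$-pieces. If $\varepsilon$ is small, then by (2.1) and (R2) each interchange subtracts from the endpoint a vector of size $O(rr')$ whose pairing with $\lambda(T)$ is at least a positive constant times $rr'$.

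We arrive at a bang-bang control with durations $s(u)$. The original endpoint is $F_k(s(u))+h$, where $|h|\le C_1D(u)$, $\langle\lambda(T),h\rangle\ge c_1D(u)$, $c_1>0$, and

$$D(u)=\text{total foreign time}+\sum_j\iint_{t<t',\ t,t'\in I_j}u_{X_j}(t)\,u_{X_{j-1}}(t')\,dt\,dt'.$$

The endpoint, $s(u)$, $D(u)$ and the $L^1$ distance to $\bar u$ all extend weak* continuously to simplex-valued controls. So the estimates hold for every control near $\bar u$. Finally, $D(u)=0$ only when $u$ is the bang-bang control with durations $s(u)$. $\square$

**Lemma 2.3.** *Statement (a) of Theorem 1.1 is equivalent to $(P_k)$. In the normal case, so is (c).*

PROOF. By Lemma 2.2, $(P_k)$ implies (a). In the normal case it also implies (c), since the direction of increasing cost is $C$-positive for some $C$. Clearly (c) implies (a).

Suppose $(P_k)$ fails. Then $F_k$ is not an immersion, so it has rank $n-1$. Insert a piece of length $\varepsilon$ of another field at time $t_0/2$. Use linear coordinates $(w,z)$ centered at $\gamma(T)$, with $dz=\lambda(T)$. In suitable coordinates on the space of durations, the endpoint map becomes

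$$(\xi,w,\varepsilon)\mapsto(w,\psi(\xi,w,\varepsilon)),\qquad \psi_w(0)=0,\quad \psi_\varepsilon(0)>0.$$

There are points $(\xi,w)\ne0$ tending to $0$ with $\psi(\xi,w,0)\le-|w|/C$. Hence $\psi(\xi,0,0)\le-|w|/(2C)$, which also forces $\xi\neq0$. The equation $\psi(\xi,0,\varepsilon)=0$ then has a small solution $\varepsilon\ge0$. This gives another trajectory from $p$ to $\gamma(T)$, so (a) fails. $\square$

**Proposition 2.4.** *If there is an envelope at $q_j$, then $(P_j)$ fails.*

PROOF. Put $A=-\int_0^\alpha a$ and $B=-\int_0^\alpha b$, and write $X=X_{j-1}$, $Y=X_j$. We claim that, for small $\alpha$,

$$q_j=\delta(\alpha)\,\mathrm e^{AX}\mathrm e^{BY}+h=F_j(s_0,\dots,s_{j-2},s_{j-1}+A,B)+h, \tag{2.2}$$

where $h$ is $C$-positive and $C$ is independent of $\alpha$.

In the incoming case, the reversed curve $\delta$ is, after reparametrization, a trajectory from $\delta(\alpha)$ to $q_j$. It uses $X$ and $Y$ for total times $A$ and $B$. Sorting it as in Lemma 2.2 gives (2.2).

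In the outgoing case $\delta$ goes from $q_j$ to $\delta(\alpha)$, with total times $-A$ and $-B$. We sort it in the *opposite* order. By (2.1), the vector $q_j\mathrm e^{-BY}\mathrm e^{-AX}-\delta(\alpha)$ is $C$-positive. Applying $\mathrm e^{AX}\mathrm e^{BY}$ and enlarging $C$ gives (2.2) again.

If $(P_j)$ held, (2.2) would give $B\equiv0$ and $s_i\equiv t_i$ for $i\le j-2$. This contradicts condition 4. $\square$

## §3. Differential equations on subanalytic sets.

Let $K$ be the field of convergent real Puiseux series in $t$, regarded as germs at $t=0^+$. Let $v$ denote the order in $t$. For a vector, $v$ is the least order of a component. Put $\partial=t\,d/dt$. We write $\tau=t^{1/N}$, where the integer $N$ is replaced by a multiple whenever necessary.

We use the following standard facts (see [8], [9]).

* $K$ is the field of germs of globally subanalytic functions. It is an elementary extension of the o-minimal structure $\mathbb R_{\rm an}$. Its *definable* sets, with parameters, are those of the form $\{z:(t,z(t))\in\Sigma\text{ for small }t>0\}$, with $\Sigma$ globally subanalytic. Cell decomposition, dimension theory, and the existence of minima on closed bounded sets hold for definable sets and continuous definable functions.
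* Every definable function is given, on each of finitely many definable pieces, by a finite composition of constants, coordinates, field operations, roots, and analytic functions restricted to $[-1,1]^r$ [8, Corollary 2.15].

Let $R(\tau,z,z')$ be an $\mathbb R^l$-valued analytic function near $0\in\mathbb R\times\mathbb R^m\times\mathbb R^m$, with $R(0)=0$. (In this section $m$ is arbitrary.) Write

$$R[z]=R(\tau,z,\partial z),\qquad \Lambda(\rho)=\rho R_{z'}(0)+R_z(0),\qquad \Lambda(\infty)=R_{z'}(0).$$

Fix $\beta>0$ with $v(R[0])\ge\beta$, and let $\mathcal B=\{z\in K^m:v(z)\ge\beta\}$.

**Theorem 3.1.** *Let $S_\rho\subseteq K^m$, $0<\rho\le\infty$, be closed definable sets that increase with $\rho$. Assume:*

*(i) if $\rho<\infty$ and $b\in K^l$ has order $\ge\beta$, then $\Lambda(\rho)z=b$ for some $z\in S_\rho\cap\mathcal B$;*

*(ii) if $\rho'<\rho\le\infty$, $z\in S_\rho\cap\mathcal B$ and $z'\in S_{\rho'}\cap\mathcal B$, then $v(\Lambda(\rho)(z-z'))=v(z-z')$.*

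*Then $R[z]=0$ for some $z\in S_\infty\cap\mathcal B$.*

We shall improve approximate solutions one order at a time. The danger is that the orders might accumulate while their denominators grow. We exclude this by showing that the approximations eventually follow a single analytic piece of $S_\infty$. The two lemmas needed are in the spirit of the subanalytic preparation theorem [12]. The control of exponents by an indicial equation is familiar from Newton polygon methods; see [11].

A *nest* is a decreasing sequence of balls $B_i=\{y:v(y-b_i)\ge\rho_i\}$, with strictly increasing rational $\rho_i$. A nest in $K^d$ is *generic* if no definable set of dimension $<d$ meets every $B_i$. In that case *each definable set either contains or misses $B_i$ for large $i$*, because its boundary eventually misses $B_i$, and $B_i$ is convex.

A function is *tame* on $B_i$ if there it has the form

$$t^qH\big(\tau,t^{-r}(y-b)\big),$$

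with $q,r\in\mathbb Q$, $r<\rho_i$, $b\in B_i$, and $H$ a convergent power series. It is *monomial* if we can take $H(0)\ne0$. The center $b$ can be moved within $B_i$, and $r$ can be increased. Hence both properties pass to smaller balls, and sums of tame functions are tame.

**Lemma 3.2.** *On a generic nest, every definable function $\psi$ is zero or monomial on $B_i$ for large $i$.*

PROOF. Suppose first that $\psi$ is tame and nonzero on $B_i$. Then

$$\psi(b+t^{\rho_i}\eta)=t^{q_i}G_i(\tau,\eta), \tag{3.1}$$

where $G_i$ is analytic near $\{0\}\times\mathbb R^d$ and $Q_i=G_i(0,\cdot)$ is a nonzero polynomial. Changing $b$ translates $Q_i$.

Take $b\in B_{i+1}$ and substitute $\eta=t^\epsilon\eta'$, where $\epsilon=\rho_{i+1}-\rho_i$. In $G_i$, the coefficient of a monomial of degree $k$ in $\eta'$ has order at least $\epsilon k$. Equality holds for a monomial of top degree in $Q_i$. Therefore $\deg Q_{i+1}\le\deg Q_i$.

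If $Q_i$ is nonconstant, one of its derivatives, of order $\deg Q_i-1$, has degree one. The corresponding derivative of $\psi$ takes both signs on $B_i$. Only finitely many derivatives are involved, so by genericity this cannot happen for all $i$. Thus some $Q_i$ is constant, and (3.1) shows that $\psi$ is monomial on $B_{i+1}$.

A general $\psi$ is given by a single composition on $B_i$ for large $i$, and we use induction on its length. Products, inverses and roots of monomial functions are monomial. Constants, coordinates and sums are tame. The arguments of a restricted analytic function eventually lie either outside the unit cube, where its value is zero, or inside it. In the latter case they are zero or monomial with $q\ge0$, so the composition is tame. The first part of the proof completes the induction. $\square$

**Lemma 3.3.** *Let $S\subseteq K^m$ be closed and definable, and suppose it meets every ball of a nest. Then there are an index $j$, a point $z^*\in B_{j+1}$, an integer $d\ge0$, and an analytic germ $\Phi:\mathbb R\times\mathbb R^d\to\mathbb R^m$, with $\Phi(\tau,0)=0$ and $\Phi_y(0)$ injective, such that the points*

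$$Z(y)=z^*+t^{\rho_j}\Phi(\tau,y),\qquad y\in K^d,\ v(y)>0,$$

*all lie in $S$, and every $B_i$ contains one of them.*

PROOF. Choose a definable $S'\subseteq S$ of least dimension $d$ that meets every ball. If $d=0$, some point of $S'$ lies in all the balls and we are done.

Otherwise decompose $S'$ into finitely many cells, according to which Plücker coordinate of the tangent plane is largest. One cell meets every ball. So we may assume that $S'$ is the graph of a $C^1$ map $\psi$, with partial derivatives bounded by $1$, over an open subset $U$ of a coordinate $d$-plane. Let $B_i'$ be the projection of $B_i$ to that plane.

Let $E\supseteq\partial U$ be a closed definable subset of the plane, of dimension $<d$. The part $S''$ of $\overline{S'}$ lying over $E$ has dimension $<d$, so it misses $B_i$ for large $i$. We claim that $E$ then misses $B_i'$. If not, join the projection of a point of $S'\cap B_i$ to a point of $E\cap B_i'$ by a segment, and stop at the first point of $E$. Since $\psi$ is Lipschitz along this segment, the lifted segment has a limit in $S''\cap B_i$, a contradiction.

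Thus $(B_i')$ is generic. For large $i$ we have $B_i'\subseteq U$, and the graph over $B_i'$ lies in $B_i$. By Lemma 3.2, $\psi$ is tame on some such $B_j'$. Take $b\in B_{j+1}'$ and put

$$z^*=(b,\psi(b)),\qquad \Phi(\tau,y)=\big(y,\ t^{-\rho_j}(\psi(b+t^{\rho_j}y)-\psi(b))\big).$$

By (3.1), $\Phi$ is analytic except for a possible pole in $\tau$. The Lipschitz bound excludes the pole. $\square$

PROOF OF THEOREM 3.1. Assume that there is no solution, and put $\rho(z)=v(R[z])$. This is at least $\beta$ on $\mathcal B$. For $z,z'\in\mathcal B$ and real $\rho\le v(z'-z)$, Taylor's formula gives

$$v\big(R[z']-R[z]-\Lambda(\rho)(z'-z)\big)>\rho. \tag{3.2}$$

Call $z\in\mathcal B$ *good* if $z\in S_{\rho'}$ for some $\rho'<\rho(z)$. Good points exist, since $S_{\beta/2}\cap\mathcal B\neq\emptyset$.

Given $z\in\mathcal B$ and a real $\rho$ with $0<\rho\le\rho(z)$, hypothesis (i) provides $z'\in S_\rho\cap\mathcal B$ such that

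$$\Lambda(\rho)(z'-z)=-R[z]. \tag{3.3}$$

If $v(z'-z)\ge\rho$, then (3.2) shows that $\rho(z')>\rho$, so $z'$ is good. By (ii), this is the case when $z$ is good and $\rho=\rho(z)$.

We can therefore choose good points $z_i$ inductively, as follows. Put $\rho_i=\rho(z_i)$ and $B_i=\{z:v(z-z_i)\ge\rho_i\}$. Let $M_i$ be the supremum of $\rho(z)$ over the good points of $B_i$. Choose a good $z_{i+1}\in B_i$ with

$$\rho_{i+1}>\rho_i,\qquad \rho_{i+1}\ge\min(i,M_i-2^{-i}).$$

The $B_i$ form a nest, and $\rho(z)\ge\rho_i$ on $B_i$. Let $\rho^*=\lim\rho_i$.

*If $\rho^*<\infty$, then $\bigcap B_i=\emptyset$.* Indeed, suppose $z$ lies in every $B_i$, and solve (3.3) with $\rho=\rho^*$. Then $\Lambda(\rho^*)(z'-z_i)$ has order $\ge\rho_i$, so (ii) gives $z'\in B_i$ for all $i$. Hence $v(z'-z)\ge\rho^*$, and $z'$ is good with $\rho(z')>\rho^*$. But then $M_i\ge\rho(z')$ for all $i$, which contradicts the choice of the $\rho_{i+1}$.

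Apply Lemma 3.3 to $S_\infty$, and write $r=\rho_j$, $D=\Phi_y(0)$. For $c\in\mathbb R^d\setminus\{0\}$ and rational $\epsilon\in(0,\rho_{j+1}-r)$,

$$Z(t^\epsilon c)-z_{j+1}=t^{r+\epsilon}(Dc+o(1)).$$

So (ii) shows that $\Lambda(\infty)D$ is injective. Consequently $\Lambda(r+\rho)D$ is injective for all but finitely many $\rho$. Enlarge $N$ so that the rational exceptions, $r$, and the exponents of $z^*$ lie in $N^{-1}\mathbb Z$.

Since $v(R[z^*])>r$, the expression $\mathcal R[y]=t^{-r}R[Z(y)]$ is an analytic function of $(\tau,y,\partial y)$ vanishing at $0$. It satisfies (3.2) with $\Lambda(r+\rho)D$ in place of $\Lambda(\rho)$. Choose $y_i$ with $Z(y_i)\in B_i$. Then

$$v(y_{i+1}-y_i)\ge\rho_i-r,\qquad v(\mathcal R[y_i])\ge\rho_i-r.$$

All exponents of $y_i$ below $\rho_i-r$ lie in $N^{-1}\mathbb Z$. For if $ct^\rho$ were the first term to violate this, the coefficient of $t^\rho$ in $\mathcal R[y_i]$ would be $\Lambda(r+\rho)Dc\neq0$.

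If $\rho^*<\infty$, the truncations of the $y_i$ below $\rho_i-r$ are therefore eventually equal to a single $y$. Then $Z(y)\in\bigcap B_i$, which is impossible. So $\rho^*=\infty$, and the truncations define a formal power series $y$ in $\tau$ with $\mathcal R[y]=0$.

It remains to see that $y$ converges. Multiply the equation by a left inverse of $\Lambda(\infty)D$ and solve for $\partial y$. The result is an analytic Briot–Bouquet system $\partial y=G(\tau,y)$ with $G(0)=0$, and formal power series solutions of such systems converge [10]. (Write $y=y^{(k)}+\tau^k\eta$, where $y^{(k)}$ is the truncation through degree $k$. Then $(\partial+k/N-G_y(0))\eta=\tau\tilde G(\tau,\eta)$ with $\tilde G$ analytic. For large $k$ this is solved uniquely by contraction among absolutely convergent series on a small disc.) Thus $Z(y)\in S_\infty\cap\mathcal B$ is a solution, contrary to our assumption. $\square$

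## §4. Proof of Theorem 1.1.

By Lemma 2.3 and Proposition 2.4, it only remains to construct an envelope when $(P_k)$ fails. Let $j$ be the first index for which $(P_j)$ fails. Then $F_j$ is not an immersion. By (R3), $j\ge n-1$ and $F_{j-1}$ has rank $n-1$. Write $X=X_{j-1}$, $Y=X_j$, $q=q_j$, and scale $\lambda$ so that $\langle\lambda,[X,Y]\rangle=-1$ at $q$.

Property $(P_{j-1})$ implies $X(q)\ne0$. Choose analytic coordinates $(x,y)$ centered at $q$, with $y=(w,z)\in\mathbb R^{n-2}\times\mathbb R$, such that

$$X=\partial_x,\qquad Y=(Y^0,\bar Y),\qquad \lambda(T_j)=dz,\qquad \bar Y_x(0)=(0,-1).$$

In suitable analytic coordinates centered at $(t_0,\dots,t_{j-1})$,

$$F_{j-1}(x,\xi,w)=(x,w,\psi(\xi,w)),\qquad d\psi(0)=0.$$

By $(P_{j-1})$, there is $r>0$ such that $\psi(\xi,0)>0$ for $0<|\xi|\le r$. Define

$$V(w)=\min_{|\xi|\le r}\psi(\xi,w).$$

This function is subanalytic and Lipschitz. The minimizers tend to $0$ with $w$, and so $V(w)=o(|w|)$.

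Since $(P_j)$ fails, there are points $s\to t^j$, $s\neq t^j$, with $q-F_j(s)$ $C$-positive. They have $s_j\ne0$, by $(P_{j-1})$. Applying $\mathrm e^{-s_jY}$, we see that $q\,\mathrm e^{-s_jY}$ is a nearby value of $F_{j-1}$ plus a $C'$-positive vector. Since $\psi_w$ is small near $0$, this point satisfies $z\ge V(w)$.

Thus there is a sign $\varepsilon=\pm1$ such that, if $q\,\mathrm e^{\varepsilon tY}=(x_0(t),w_0(t),z_0(t))$, the function

$$\Delta(t)=V(w_0(t))-z_0(t)$$

is $\le0$ for arbitrarily small $t>0$. This function is subanalytic, and it is $o(t)$ because $\langle\lambda,Y(q)\rangle=0$. Hence either $\Delta\equiv0$, or

$$\Delta(t)=-ct^\mu(1+o(1)),\qquad c>0,\quad \mu>1,\quad\mu\in\mathbb Q. \tag{4.1}$$

We now find a convergent Puiseux curve $\delta(t)$ starting at $q$, contained in $\{z=V(w)\}$, and such that

$$\delta'=aX+\varepsilon Y,\qquad \varepsilon a\ge0. \tag{4.2}$$

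If $\Delta\equiv0$, take $\delta(t)=q\,\mathrm e^{\varepsilon tY}$. In case (4.1), put

$$x=x_0+t^{\mu-1}\chi,\qquad w=w_0+t^\mu\omega,\qquad z=z_0+t^\mu(\zeta-c).$$

The equation $y'=\varepsilon\bar Y(x,y)$ becomes

$$(\partial+\mu)\omega=O(\tau),\qquad (\partial+\mu)\zeta-\mu c=-\varepsilon\chi+O(\tau),$$

where each $O(\tau)$ is $\tau$ times an analytic function of $(\tau,\chi,\omega,\zeta)$. The second equation determines $\chi$ analytically in terms of $(\tau,\omega,\zeta,\partial\zeta)$, with value $\varepsilon\mu c$ at $0$. The first then has the form $R[(\omega,\zeta)]=0$, with

$$\Lambda(\rho)(\omega,\zeta)=(\rho+\mu)\omega,\qquad \Lambda(\infty)(\omega,\zeta)=\omega.$$

For every $\rho$, let $S_\rho$ be the set

$$\big\{(\omega,\zeta):\ |\omega|\le1,\ \ \zeta=c+t^{-\mu}\big(V(w_0+t^\mu\omega)-z_0\big)\big\}.$$

It is the graph of a function with a real Lipschitz constant, whose value at $0$ has positive order. So (i) and (ii) of Theorem 3.1 hold for small $\beta$, and we obtain a solution. For this solution,

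$$a=x'-\varepsilon Y^0(x,y)=\varepsilon\mu(\mu-1)c\,t^{\mu-2}(1+o(1)),$$

which proves (4.2).

Choose subanalytically a minimizer $\xi(t)$ of $\psi(\cdot,w(t))$. It tends to $0$, so $\psi_\xi=0$ there. The point $(x(t),\xi(t),w(t))$ gives durations $s(t)$ with $F_{j-1}(s(t))=\delta(t)$. The covector

$$\lambda^t=dz-\psi_w\,dw$$

annihilates the image of $dF_{j-1}$ and tends to $\lambda(T_j)$. In particular it annihilates $\delta'$ and $X$. By (4.2) it annihilates $Y$ as well.

Transport $\lambda^t$ backwards along the trajectory with durations $s(t)$. It annihilates $X_i$ along the $i$-th arc, and hence both adjacent fields at each switching. Near the switchings, the remaining inequalities of the minimum condition follow from (R1), (R2) and continuity. Elsewhere they follow from (R1) and continuity. We have thus obtained a family of extremals. The substitution $t=\alpha^N$ makes it an envelope, with $b=\varepsilon N\alpha^{N-1}$. $\square$

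When the line field is nonsingular, the theorem gives a test that requires only differentiation. Let $\mathcal A$ be the $(n-2)$-dimensional manifold of covectors near $\lambda(0)$ that annihilate $X_0(p)$, modulo scaling. By (R1) and (R2), each determines an extremal, and its $j$-th switching point defines an analytic map $\Phi_j:\mathcal A\to\Omega$. Consider the linear equation

$$d\Phi_j(E)=aX_{j-1}+bX_j. \tag{4.3}$$

It has $n$ unknowns $(E,a,b)$, and both sides lie in the kernel of the covector. Call the switching *nonsingular* if $X_{j-1}(q_j)$ and $X_j(q_j)$ are independent and the solutions of (4.3) at $\gamma$ form a line. There is then an analytic solution $(E_j,a_j,b_j)$ near $\gamma$, with $E_j\ne0$.

**Corollary 4.1.** *Under the hypotheses of Theorem 1.1, suppose the switchings with $j\ge n-1$ are nonsingular. Then $\gamma$ is rigid if and only if, for each such $j$, the sequence*

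$$E_j^{\,r}(a_jb_j)\big|_\gamma,\qquad r=0,1,2,\dots,$$

*has a first nonzero term, and this term is negative and occurs for even $r$.*

PROOF. For $j<n-1$ the map $F_j$ is an immersion, so there is no envelope at $q_j$. For $j\ge n-1$, (R3) shows that $s_0,\dots,s_{j-2}$ determine the covector up to scale. Thus condition 4 says that the family is nonconstant in $\mathcal A$. The envelopes are therefore exactly those halves of the integral curve of $E_j$ through $\gamma$ on which $a_jb_j\ge0$. There are none if and only if $a_jb_j<0$ on both sides of $\gamma$. $\square$

The term $r=0$ is the usual test for a fold. The inequality $Q>1$ in [18, §3] says that this term is positive.

**Example 4.2.** In $\mathbb R^3$, with cost $z$, take

$$X=\partial_x,\qquad Y=\partial_y+x\,(1+c(y)-x)\,\partial_z,\qquad c(0)=0.$$

Let $\gamma$ consist of a short $Y$-arc ending at the origin, an $X$-arc of duration $1$, and a short $Y$-arc. It is regular and normal, with $\lambda=dz$ on the middle arc. Moving the middle arc to $y=s$ changes the cost by $-\int_0^sc$. The extremal with first switching at $y=s$ has its second switching at $(1+c(s),s,0)$, and this curve has velocity $c'(s)X+Y$.

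If $c(y)=y^2$, then $\gamma$ is not locally optimal, and its only envelope is outgoing. If instead $c$ is the $C^\infty$ function with $\int_0^sc=\mathrm e^{-1/s^2}\sin(1/s)$, then again $\gamma$ is not locally optimal. But $c'$ changes sign infinitely often on both sides of $0$, so there is no envelope at all, even a nonanalytic one. $\square$

## §5. Proof of Theorem 1.2.

Let $H=\langle\lambda,f\rangle+L$. Along $\gamma$ we have $H_u=0$ and $H_{uu}>0$. The neighboring extremals from $\gamma(0)$ are analytic functions $x(t,\eta)$, $u(t,\eta)$ of time and of the initial covector $\eta$, and they extend slightly beyond $T$. Let $\eta_0$ correspond to $\gamma$. A time $t^*>0$ is *conjugate* if $x_\eta(t^*,\eta_0)$ is singular. It is *definite* if $u_\eta(t^*,\eta_0)$ is injective on the kernel of this matrix.

An *envelope at $t^*$* is an analytic arc $(t(\alpha),\eta(\alpha))$, $\alpha\ge0$, starting at $(t^*,\eta_0)$, with $\eta$ nonconstant and

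$$x_\eta(t(\alpha),\eta(\alpha))\,\eta'(\alpha)=0. \tag{5.1}$$

It is *incoming* if $t(\alpha)\le t^*$. *Weak* minimality refers to the $L^\infty$ topology on controls.

We shall reduce the theorem to the following statement. Minimization on spheres and Briot–Bouquet systems are also the usual tools for finding separatrices of analytic gradients; see Moussu [14]. Here the last assertion requires more, since the negative values of $P$ need not be visible in its lowest-order terms.

**Theorem 5.1.** *Let $P$ be analytic near $0\in\mathbb R^n$, with $P(0)=0$, $\nabla P(0)=0$ and $\mathcal N=\ker P''(0)\ne0$. Let $A(\nu,\xi,p)$ be an analytic matrix function with $A(0,\xi,0)=0$. Suppose $G=A_\nu(0)$ is symmetric and is positive definite on $\mathcal N$. Then there is an analytic arc $(\xi(\alpha),\nu(\alpha))$, $\alpha\ge0$, starting at $0$, with $\xi$ nonconstant and*

$$\big(P''(\xi)+A(\nu,\xi,\nabla P(\xi))\big)\,\xi'=0. \tag{5.2}$$

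*If $P''(0)\ge0$ and $0$ is not a strict local minimum of $P$, the arc can be chosen with $\nu\ge0$.*

PROOF. We begin with the main case, in which $P''(0)\ge0$ and $P$ takes negative values arbitrarily near $0$. Multiplying (5.2) by $1+M\nu$ gives an equation of the same form, with $G+MP''(0)$ in place of $G$. For large $M$ this is positive definite. After a linear change of coordinates we may assume $G=I$.

The minimum of $P$ on the sphere $|\xi|=r$ is $-cr^\mu(1+O(r^{\beta_0}))$, with $c,\beta_0>0$ and $\mu\ge3$ rational. It is attained along a Puiseux arc. After a rotation this arc is $\xi=t(1,\theta^*)$, with $\theta^*\in K^{n-1}$ of positive order. Put

$$\kappa_\infty=c\mu(\mu-1),\qquad \kappa_\rho=\kappa_\infty\,\frac{\rho+1}{\rho+\mu-1}.$$

Then $\kappa_\rho$ increases strictly from $\kappa_0=c\mu$ to $\kappa_\infty$. Introduce the variables

$$\xi=t(1,\theta),\qquad P(\xi)=t^\mu\phi(\theta),\qquad \nabla P(\xi)=t^{\mu-1}(\sigma-c\mu,\pi),\qquad \nu=t^{\mu-2}\hat\nu,$$

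and let $z=(\theta,\pi,\sigma)$. Notice that $\pi=\nabla\phi(\theta)$. Equation (5.2) reads $(\nabla P(\xi))'+A\xi'=0$, that is,

$$(\partial+\mu-1)\sigma-\kappa_\infty+\hat\nu=O(\tau),\qquad (\partial+\mu-1)\pi+\hat\nu\,(\partial+1)\theta=O(\tau).$$

Each $O(\tau)$ is $\tau$ times an analytic function of $(\tau,\hat\nu,z,\partial z)$. The first equation determines $\hat\nu$, with value $\kappa_\infty$ at $0$. The second becomes $R[z]=0$, with

$$\Lambda(\rho)z=(\rho+\mu-1)(\pi+\kappa_\rho\theta),\qquad \Lambda(\infty)z=\pi+\kappa_\infty\theta.$$

Fix a positive rational $\beta\le\min(\beta_0/2,\,v(\theta^*),\,1/N)$. On the set $\Theta=\{\theta\in K^{n-1}:|\theta|\le t^{\beta/2}\}$, the formula for the minimum on spheres gives

$$\phi(\theta)\ge-c-\tfrac12\kappa_0|\theta|^2+O(t^{2\beta}),\qquad \phi(\theta^*)=-c+O(t^{2\beta}). \tag{5.3}$$

Differentiating $P$ along the curve $t(1,\theta(t))$ gives, for every $\theta\in\Theta$,

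$$\sigma=c\mu+(\partial+\mu)\big[\phi(\theta)\big]-\pi\cdot(\partial+1)\theta. \tag{5.4}$$

Let $S_\rho$ consist of the points $z$ arising from those $\theta\in\Theta$ that satisfy

$$\phi(\tilde\theta)\ge\phi(\theta)+\pi\cdot(\tilde\theta-\theta)-\tfrac12\kappa_\rho|\tilde\theta-\theta|^2\qquad\text{for all }\tilde\theta\in\Theta. \tag{5.5}$$

These sets are closed, definable and increasing. We verify the hypotheses of Theorem 3.1.

For (i), let $v(b)\ge\beta$, and let $\theta$ minimize $\phi(\theta)+\frac12\kappa_\rho|\theta|^2-b\cdot\theta$ on $\Theta$. Comparison with $\theta^*$, using (5.3), gives

$$\tfrac12(\kappa_\rho-\kappa_0)|\theta|^2-b\cdot\theta\le O(t^{2\beta}).$$

Hence $v(\theta)\ge\beta$ and $\phi(\theta)=-c+O(t^{2\beta})$. The minimum is interior, so $\pi+\kappa_\rho\theta=b$, and minimality is exactly (5.5). Finally $v(\pi)\ge\beta$, and $v(\sigma)\ge2\beta$ by (5.4).

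For (ii), let $z\in S_\rho\cap\mathcal B$ and $z'\in S_{\rho'}\cap\mathcal B$ with $\rho'<\rho$, and denote differences by $\Delta$. Adding the two inequalities (5.5) gives

$$(\Delta\pi+\kappa_\rho\Delta\theta)\cdot\Delta\theta\ge\tfrac12(\kappa_\rho-\kappa_{\rho'})|\Delta\theta|^2.$$

So $\Delta\theta$ and $\Delta\pi$ have order at least $v(\Lambda(\rho)\Delta z)$. The same holds for $\Delta\phi$ by (5.5), and then for $\Delta\sigma$ by (5.4). The reverse inequality between the orders is trivial.

Theorem 3.1 now gives a convergent Puiseux solution of (5.2), with $\nu\sim\kappa_\infty t^{\mu-2}>0$. It is analytic in $\alpha=t^{1/N}$. This settles the main case.

If $P\ge0$ near $0$ and the minimum is not strict, curve selection gives an analytic arc of zeros of $P$. These are critical points, so the arc solves (5.2) with $\nu\equiv0$. The last assertion of the theorem is proved.

For the first assertion, let $W=\{\xi:\nabla P(\xi)\in\mathcal N\}$. This is an analytic manifold, tangent to $\mathcal N$ at $0$. If $P\equiv0$ on $W$, then along $W$ the gradient lies in $\mathcal N$ and is orthogonal to $W$, so it vanishes. Any arc in $W$ then works, with $\nu\equiv0$.

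Otherwise we may assume that $P$ takes negative values on $W$ arbitrarily near $0$, after replacing $P$ and $A$ by $-P$ and $-A(-\nu,\xi,-p)$ if necessary. Let $C$ equal $-2P''(0)^{-1}$ on the negative eigenspaces of $P''(0)$, and zero on their orthogonal complement. With $p=\nabla P(\xi)$, put

$$\tilde\xi=\xi+Cp,\qquad \tilde P(\tilde\xi)=P(\xi)+\tfrac12\,p\cdot Cp.$$

This is an analytic change of variable, with $\nabla\tilde P=p$ and $\tilde P''(0)=|P''(0)|\ge0$. Also $\tilde P=P$ at the points of $W$. Equation (5.2) keeps its form, with $(I-AC)^{-1}A$ in place of $A$, and with the same $G$ and $\mathcal N$. The main case applies. $\square$

We return to Theorem 1.2, and recall some standard facts that hold under its hypotheses (see [3, Chs. 20–21]). Conjugate times are isolated, and sufficiently short arcs contain no conjugate pairs. If $t'<t$ are not conjugate to each other, the cost $S(t',x;t,y)$ of the neighboring extremal from $(t',x)$ to $(t,y)$ is analytic. It satisfies

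$$S_x=\lambda(t'),\qquad S_y=-\lambda(t),\qquad S_t=h(t,y,-S_y),$$

where $h$ is the locally minimized Hamiltonian, and $S_{xy}$ is invertible. If no time in $(t',t]$ is conjugate to $t'$, these extremals are the unique minimizers for their endpoints within a fixed $L^\infty$ neighborhood of the reference control. The second variation is nonnegative up to and including the first conjugate time.

Let $t^*$ be a definite conjugate time, and fix $t_1<t^*$ close to it. Parametrize the extremals from $\gamma(0)$ by $\xi=x(t_1,\eta)-\gamma(t_1)$, and put

$$\Psi(\xi,t,y)=S\big(0,\gamma(0);t_1,\gamma(t_1)+\xi\big)+S\big(t_1,\gamma(t_1)+\xi;t,y\big).$$

The equation $\Psi_\xi=0$ says that $y$ is the position at time $t$ of the extremal with parameter $\xi$. Differentiating it in $\xi$ shows that (5.1) is equivalent to $\Psi_{\xi\xi}\,\xi'=0$.

Let $P(\xi)=\Psi(\xi,t^*,\gamma(t^*))-\Psi(0,t^*,\gamma(t^*))$. Define $y=Y(\nu,\xi,p)$ implicitly by

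$$\Psi_\xi(\xi,t^*-\nu,y)=\nabla P(\xi)-p,$$

and put

$$A(\nu,\xi,p)=\Psi_{\xi\xi}\big(\xi,t^*-\nu,Y(\nu,\xi,p)\big)-P''(\xi).$$

Then $A(0,\xi,0)=0$, and (5.1) is exactly (5.2), with $t=t^*-\nu$.

We have $Y(\nu,0,0)=\gamma(t^*-\nu)$. Differentiating the Hamilton–Jacobi equation twice in $x$ therefore gives

$$G(\zeta,\zeta)=-h_{\lambda\lambda}(S_{yx}\zeta,S_{yx}\zeta)=H_{uu}(\delta u,\delta u).$$

Here $\delta u$ is the control variation at $t^*$ of the Jacobi field that equals $\zeta$ at $t_1$ and vanishes at $t^*$. If $\zeta\in\ker P''(0)$, this field also vanishes at $0$. So definiteness says that $G$ is positive definite on $\ker P''(0)$, and Theorem 5.1 proves (a).

Now let $t^*=T$ be the first conjugate time, so that $P''(0)\ge0$. Suppose $\gamma$ is not a strict weak local minimizer, and take a nearby competitor whose cost is not larger. Replace its restrictions to $[0,t_1]$ and $[t_1,T]$ by extremals. This gives a point $\xi$ with $P(\xi)\le0$, and $\xi\ne0$ by uniqueness of the minimizers on the two intervals. So $0$ is not a strict local minimum of $P$. Theorem 5.1 gives an envelope with $\nu\ge0$, which is incoming.

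Conversely, suppose there is an incoming envelope. Let $\delta(\alpha)=x(t(\alpha),\eta(\alpha))$, and let $J(\alpha)$ be the cost of the extremal $\eta(\alpha)$ up to time $t(\alpha)$. By (5.1) and the first variation formula,

$$\delta'=f\,t',\qquad J'=L\,t',$$

where $f$ and $L$ are evaluated at the endpoint of that extremal. The analytic function $t(\alpha)$ is constant or strictly decreasing near $0$. Follow the extremal $\eta(\alpha)$ until time $t(\alpha)$, and then follow $\delta$ to $\gamma(T)$. This trajectory has the same cost as $\gamma$, and its control tends uniformly to that of $\gamma$ as $\alpha\to0$. For small $\alpha>0$ the two controls differ, because $\eta(\alpha)\ne\eta_0$ and $\eta\mapsto x(t_1,\eta)$ is locally injective. Hence $\gamma$ is not a strict weak local minimizer. This proves (b). $\square$
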